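# Nearly minimax nonnegative kernels over metric graphs

Claude

*Autonomous unpublished manuscript*

## Summary

This work concerns estimation, at a point, of a function on a finite connected metric graph that satisfies the Neumann–Kirchhoff conditions and has bounded second derivative. We prove that any kernel can be replaced by a nonnegative one with no larger worst-case bias and at most $5/4$ times the squared $L^2$ norm. Balancing the variance against the mean time needed to stop Brownian motion then yields a piecewise parabolic kernel. In Gaussian white noise, its maximal mean squared error is at most $25/16$ times the minimax risk over all estimators, on every graph, at every point and at every noise level. Both constants hold for any reversible Feller generator on a compact metric space.

For Gaussian regression we give a finite-sample version involving a design discrepancy. Its constant tends to $25/16$ for uniform random designs, even on square grids with far more edges than observations. For density estimation, a nonnegative kernel is minimax up to an absolute constant and a parametric term, with no upper or positive lower bound assumed on the density. In contrast, optimally tuned penalized and heat kernel estimators can lose an unbounded factor in white noise.

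*Some key words:* Epanechnikov kernel, linear network, minimax efficiency, obstacle problem, Skorokhod embedding

## 1. Introduction

On the real line, the question of how to weight nearby observations has a classical answer. The parabolic kernel is asymptotically optimal among nonnegative kernels (Epanechnikov, 1969). Under second-order smoothness, little is gained by negative weights or nonlinear procedures (Sacks & Ylvisaker, 1981; Fan, 1993). For functions with bounded second derivative, Zhao (1997) found the exact minimax linear estimator and confirmed the near optimality of the parabola, and Gao (2018) treated the end of a half-line. These calculations rely on the scale invariance of the domain. For general convex classes, Donoho (1994) showed that some affine estimator is within a factor $5/4$ of minimax in Gaussian noise, and Juditsky & Nemirovski (2009) covered other sampling models. This general theory defines the weights implicitly and does not control their sign or shape.

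On networks, many smoothers have been proposed. They include equal-split kernels (Okabe & Sugihara, 2012), the heat kernel (McSwiggan et al., 2017), planar kernels (Rakshit et al., 2019) and local polynomials (Liu & Ruppert, 2021). Clemente et al. (2026) formulated second-order smoothness through the Neumann–Kirchhoff conditions and proved that penalized regression and density estimators are consistent on a fixed graph. Bolin et al. (2026) showed how to compute the regression estimator exactly. To our knowledge, none of these methods has been shown to be within a graph-independent factor of the best possible accuracy at a given location. Fixed-graph asymptotics cannot settle this, since the bandwidth eventually falls below the length of every edge. The London data analysed by Clemente et al. (2026) are in the opposite regime, with 1601 observations on about 96,000 edges.

In this paper we show that the near optimality of the parabolic kernel persists on every network, with no asymptotics. The second moment of a kernel is replaced by the least mean time that Brownian motion needs to reach it. The key step is an inequality showing that a one-sided bound on the second derivative is almost as informative as a two-sided bound. Its proof uses only the maximum principle and reversibility. It therefore also covers smooth non-convex domains, closed manifolds and finite weighted graphs, in any dimension. Throughout, the loss is pointwise and the second derivative is bounded in the supremum norm, as in the classical results above.

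## 2. Kernels on metric graphs

### 2.1. *Metric graphs and Markov generators*

Let $G$ be a finite connected metric graph of total length $L$. The space $H^1(G)$ consists of the continuous functions that are $H^1$ on each edge. The space $H^2_{NK}(G)$ consists of the continuous functions that are $H^2$ on each edge and whose outward derivatives sum to zero at each vertex. Integration by parts gives

$$\int_G f''\phi=-\int_G f'\phi',\qquad f\in H^2_{NK}(G),\ \phi\in H^1(G).\tag{1}$$

Given $p\in G$ and $B>0$, we wish to estimate $f(p)$ over the class

$$\mathcal F_B=\{f\in H^2_{NK}(G): |f''|\le B\text{ almost everywhere}\}.$$

Theorems 1–3 hold in a wider setting. A *Markov space* is a compact metric space $S$ with a strongly continuous semigroup $(P_t)$ of positive operators on $C(S)$, satisfying $P_t1=1$, and a finite invariant measure $m$. We write $A$ for the generator, $\mathcal D$ for its domain and $\|\cdot\|$ for the norm of $L^2(m)$. The space is *reversible* if each $P_t$ is symmetric in $L^2(m)$. Set

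$$\kappa=5/4\ \text{ in the reversible case},\qquad \kappa=2\ \text{ otherwise}.$$

A metric graph with its length measure is a reversible Markov space, with $Af=f''$ and $\mathcal D=\{f\in H^2_{NK}(G):f''\in C(G)\}$ (see, e.g., Mugnolo, 2014). On other Markov spaces we put $\mathcal F_B=\{f\in\mathcal D:|Af|\le B\}$.

### 2.2. *Access times*

**Definition 1.** *The access time $T(\nu)$ of a probability measure $\nu$ from $p$ is the infimum of $U(S)$ over finite measures $U\ge0$ such that*

$$\int f\,d\nu-f(p)=\int Af\,dU\qquad\forall f\in\mathcal D.\tag{2}$$

*If $\nu$ has density $K$ with respect to $m$, we write $T(K)$.*

If the process starts at $p$ and has law $\nu$ at a stopping time of finite mean, Dynkin's formula gives (2) with $U(S)$ equal to that mean. The converse belongs to Skorokhod embedding theory (Rost, 1971) and is not needed here. The terminology follows Lovász & Winkler (1995).

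On a graph, the Riesz theorem gives a unique $u\in H^1(G)$, the *potential* of $\nu$, such that

$$\int_G u'\phi'=\phi(p)-\int\phi\,d\nu\quad\forall\phi\in H^1(G),\qquad \min u=0.\tag{3}$$

By (1),

$$\int f\,d\nu-f(p)=\int_G uf''\qquad\forall f\in H^2_{NK}(G).\tag{4}$$

The range of $A$ contains all continuous functions with zero integral. Hence any $U$ in (2) differs from $u\,dx$ by a multiple of length, and $T(\nu)=\int_G u$. In either setting, averaging against $\nu$ has bias at most $BT(\nu)$ on $\mathcal F_B$.

### 2.3. *A comparison inequality*

Proofs for this section are in Section A of the Supplementary Material. We write $f_\pm=\max(\pm f,0)$.

**Theorem 1.** *On any Markov space, let $f\in\mathcal D$ satisfy $Af\ge-B$. For every $\eta>0$ there is $g\in\mathcal D$ with*

$$g\ge f_+,\qquad |Ag|\le B+\eta,\qquad \|g\|^2\le\kappa\|f_+\|^2+\eta .$$

The worst-case bias of a possibly signed kernel $\tilde K\in L^2(m)$ is

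$$b(\tilde K)=\sup_{f\in\mathcal F_1}\Big|\int\tilde Kf\,dm-f(p)\Big|.$$

**Theorem 2.** *On any Markov space, for every $p$ and every $\tilde K\in L^2(m)$ with $b(\tilde K)<\infty$, there is a probability density $K$ such that*

$$b(K)\le T(K)\le b(\tilde K),\qquad \|K\|^2\le\kappa\|\tilde K\|^2 .$$

**Proposition 1.** *In Theorem 2, the constant $5/4$ cannot be replaced by a number below $199/171>1.16$, even on trees. Without reversibility, the constant $2$ is best possible.*

### 2.4. *The optimal kernel*

Consider the white noise model $dY=f\,dm+\varepsilon\,dW$, with $\varepsilon>0$. On a graph, $\varepsilon^2=\sigma^2L/n$ idealizes $n$ uniformly spread observations of variance $\sigma^2$. Define

$$\mathcal M=\inf_{\hat f}\sup_{f\in\mathcal F_B}\mathbb E\{\hat f-f(p)\}^2,\qquad \mathcal V=\inf_K\{B^2T(K)^2+\varepsilon^2\|K\|^2\},\tag{5}$$

where $\hat f$ ranges over all estimators and $K$ over probability densities.

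**Theorem 3.** *On any Markov space, and for all $p$, $B$ and $\varepsilon$,*

$$\mathcal M\le\mathcal V\le\tfrac54\kappa\,\mathcal M .$$

*When finite, $\mathcal V$ is attained by a unique $K_*$, and $\int K_*\,dY$ has mean squared error at most $\mathcal V$ on $\mathcal F_B$. In particular, on every metric graph this error is at most $\frac{25}{16}\mathcal M$.*

Thus, on any graph, no procedure can reduce the worst-case root mean squared error of $K_*$ by more than 20%.

**Theorem 4.** *On a metric graph, let $u$ be the potential of $K_*$. Then $\Omega=\{u>0\}$ is a connected open set containing $p$. The kernel $K_*$ is continuous, positive on $\Omega$ and zero outside its closure. It satisfies*

$$K_*''=-B^2T(K_*)/\varepsilon^2$$

*along the edges within $\Omega$, and the Kirchhoff condition at every vertex in $\Omega$.*

If the closure of $\Omega$ lies inside one edge, $K_*$ is the Epanechnikov kernel. In general it is made of parabolic arcs of equal curvature. By (4), its bias depends only on the values of $f''$ on its support.

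## 3. Nonparametric Regression over Graphs

### 3.1. *Statistical Model*

Let $p_1,\dots,p_n$ be distinct points of $G$, and observe $y_i=f(p_i)+\epsilon_i$ with independent $N(0,\sigma^2)$ errors. For a probability vector $w$, write $T(w)=T(\sum_iw_i\delta_{p_i})$. We estimate $f(p)$ by $\sum_iw_iy_i$, where $w$ attains

$$\mathcal V_n=\min_w\Big\{B^2T(w)^2+\sigma^2\sum_iw_i^2\Big\}.\tag{6}$$

For any design, this estimator has mean squared error at most $\mathcal V_n$ on $\mathcal F_B$. Let $\mathcal M_n$ be the minimax risk over all estimators for the same design. Proofs are in Section B of the Supplementary Material.

### 3.2. *Efficiency of the Regression Estimator*

*Assumption 1.* The probability density $\pi$ on $G$ satisfies $0<k_1\le\pi\le k_2$.

This density enters the analysis only, and the estimator does not use it. Put $\|h\|_n^2=n^{-1}\sum_ih(p_i)^2$ and $\|h\|_\pi^2=\int_Gh^2\pi$. We measure the discrepancy between the design and $\pi$ by

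$$\delta_n=\sup_{0\ne h\in H^1(G)}\frac{\big|\|h\|_n^2-\|h\|_\pi^2\big|}{\|h\|_\pi^2+a_n\|h'\|^2},\qquad a_n=\frac{k_1\sigma}{Bn^{1/2}} .$$

**Theorem 5.** *Under Assumption 1, if $\delta_n<1/2$, then at every $p\in G$*

$$\mathcal M_n\le\mathcal V_n\le\frac54\Big(1+\frac{k_2}{4k_1}\Big)\frac{1+2\delta_n}{1-2\delta_n}\,\mathcal M_n .$$

Let $\rho$ be the resistance diameter of $G$. This is the least number such that $\{h(x)-h(y)\}^2\le\rho\|h'\|^2$ for all $x,y\in G$ and $h\in H^1(G)$.

**Corollary 1.** *Let the locations be drawn independently from $\pi$ satisfying Assumption 1, where $G,\pi,B,\sigma$ may depend on $n$. If $B\rho\log n/(k_1\sigma n^{1/2})\to0$, then $\delta_n\to0$ in probability. If moreover $\pi$ is uniform, the risks conditional on the design satisfy*

$$\sup_{p\in G}\mathcal V_n/\mathcal M_n\le 25/16+o_P(1).$$

For the grid of $N\times N$ blocks in the unit square, $L\rho=O(\log N)$. With $B/\sigma$ fixed and uniform sampling, the condition holds when $\log N\log n=o(n^{1/2})$. The number of edges may therefore grow faster than any power of $n$.

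When $B$ is unknown, we use Lepski's method in the form given by Goldenshluger & Nemirovski (1997). Fix $\alpha\in(0,1)$, and let $J=\lfloor\log_2n\rfloor$ and $z^2=2\log\{2(J+1)/\alpha\}$. For $j=0,\dots,J$, let $w^{(j)}$ minimize $T(w)$ subject to $\sum_iw_i^2\le2^{-j}$. Let $I_j$ be the closed interval with centre $\sum_iw^{(j)}_iy_i$ and half-length $2z\sigma2^{-j/2}$. Define $\tilde f$ as the midpoint of the last nonempty set $I_0\cap\dots\cap I_j$.

**Proposition 2.** *For every design, every $B>0$ and every $f\in\mathcal F_B$, with probability at least $1-\alpha$,*

$$|\tilde f-f(p)|\le6z\,\mathcal V_n^{1/2}.$$

For fixed $\alpha$, the factor $z$ is of order $(\log\log n)^{1/2}$, whatever the graph.

## 4. Nonparametric Density Estimation over Graphs

### 4.1. *Statistical Model*

Let $p_1,\dots,p_n$ be independent with density $f$ in

$$\mathcal P_B=\Big\{f\in\mathcal F_B:f\ge0,\ \int_Gf=1\Big\}.$$

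Smoothness is imposed on the density itself, whereas Clemente et al. (2026) impose it on the logarithm. Here $f$ may vanish on whole parts of the network. Let $\mathcal M_n^{\rm d}$ be the minimax mean squared error for $f(p)$ over $\mathcal P_B$.

### 4.2. *Efficiency of the Density Estimator*

**Theorem 6.** *For every $G$, $p$, $B$ and $n\ge8$, there is a probability density $K$ on $G$ such that*

$$\sup_{f\in\mathcal P_B}\bigg[\mathbb E\Big\{\frac1n\sum_iK(p_i)-f(p)\Big\}^2\bigg]^{1/2}\le\Big\{B^2T(K)^2+\frac1n\sup_{f\in\mathcal P_B}\int_GK^2f\Big\}^{1/2}\le36(\mathcal M^{\rm d}_n)^{1/2}+\frac{3}{Ln^{1/2}} .$$

The last term is a parametric error on the scale of the uniform density $1/L$. The proof, in Section C of the Supplementary Material, uses a version of Theorem 1 adapted to the Hellinger distance.

## 5. Computation via Finite Elements over Graphs

Problem (6) can be solved without discretization error. Take as mesh nodes the vertices, the design points and $p$. Let $R_0$ and $R_1$ be the mass and stiffness matrices of linear finite elements on this mesh.

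The potential of a measure carried by the nodes is linear between nodes. Hence the equation in (3) reads $w=e_p-R_1\mathbf u$, where $\mathbf u$ collects the nodal values, $e_p$ is the indicator of $p$, and $w$ is extended by zero. Problem (6) is therefore the convex quadratic program

$$\min\ B^2(\mathbf 1^\top R_0\mathbf u)^2+\sigma^2w^\top w\quad\text{subject to}\quad w=e_p-R_1\mathbf u,\quad \mathbf u\ge0,\quad w\ge0,$$

with $w=0$ at nodes that carry no observation.

## 6. Explicit Bounds and Comparison with Other Estimators

This section uses the white noise model on a graph. Proofs are in Section D of the Supplementary Material.

### 6.1. *Risk and local connectivity*

Consider the connected open sets that contain $p$ and have no vertex on their boundary. Let $I\ge1$ be a piecewise continuous function on $(0,L)$ such that each of these sets of length $s$ has at least $I(s)$ boundary points. The choice $I=1$ is always valid. Put $\tau(s)=\int_0^sr\,I(r)^{-2}\,dr$.

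**Theorem 7.** *For every probability density $k$ on $(0,L)$,*

$$\mathcal V\le B^2\Big(\int_0^L\tau k\Big)^2+\varepsilon^2\int_0^Lk^2 .$$

Suppose that $I\ge d$ on $(0,dh)$, where $h^5=30\varepsilon^2/(dB^2)$ and $dh\le L$. Taking $k(s)\propto(d^2h^2-s^2)_+$ gives

$$\mathcal V\le\tfrac32\,30^{-1/5}B^{2/5}(\varepsilon^2/d)^{4/5}.$$

For $d=2$ this is the classical Epanechnikov risk. With $d=1$ it holds at every point of every graph of length at least $h$.

On the $N\times N$ grid in the unit square, the edge-isoperimetric inequality allows $I(s)=\max\{1,(Ns/4)^{1/2}\}$ for $s\le N/2$. Thus $\tau(s)\le\min(s^2/2,4s/N)$ in this range. Let $B=1$ and $\varepsilon^2=L/n\le4N/n$. Taking $k$ uniform on $(0,s)$, with $s=Nn^{-1/3}/2$ or $s=(N/n)^{1/5}/2$, gives

$$\mathcal V\le12\min\{n^{-2/3},(N/n)^{4/5}\}.$$

The same construction therefore attains the planar rate on dense grids and the one-dimensional rate on a fixed grid.

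### 6.2. *Penalized and heat kernel estimators*

Let $(\mu_j,\phi_j)$ be the orthonormal eigenpairs of $-d^2/dx^2$ on $H^2_{NK}(G)$, and set $K_t=\sum_j\psi(t\mu_j)\phi_j(p)\phi_j$. The choice $\psi(x)=e^{-x}$ gives the heat kernel estimator. The choice $\psi(x)=(1+x^2)^{-1}$ gives the white noise form of the penalized estimator of Clemente et al. (2026), with smoothing parameter $t^2$.

**Proposition 3.** *For each of these two estimators and infinitely many $N$, there are a star with $N+1$ edges and values of $p,B,\varepsilon$ for which the following holds. For every $t>0$, the maximal mean squared error of $\int K_t\,dY$ on $\mathcal F_B$ is at least $cN^{1/3}\mathcal V$ in the penalized case, and at least $c(\log N)^2\mathcal V$ in the heat kernel case. Here $c>0$ is absolute.*

## 7. Discussion

In white noise, the pointwise minimax risk on any network is determined, within a factor $25/16$, by how quickly Brownian motion can be spread from the point of interest. The geometry affects the risk and the shape of the kernel, but not this guarantee.

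We make no optimality claim for integrated loss, and Proposition 3 does not concern the $L^2$ smoothness classes for which penalized estimators are designed. The best constant in Theorem 2 for reversible spaces lies between $1.16$ and $1.25$, and its value remains open. The constant in Theorem 6 has not been optimized. Smoothness of order above two requires negative weights already on the line, so it would need a different approach.

# Supplementary Material

## A. Proofs of Section 2

### A.1. *Proof of Theorem 1*

We first construct the majorant, by a penalization of the obstacle problem in the manner of Lewy & Stampacchia (1969). Constants in $O(\eta)$ may depend on everything except $\eta$.

**Lemma 1.** *Let $f\in\mathcal D$, $Af\ge-B$ and $0<\eta<1$. There is $g\in\mathcal D$ such that*

$$f_+\le g\le\|f_+\|_\infty+\eta,\qquad -B\le Ag\le B+O(\eta),$$

*and $Ag\ge B$ outside the set $E_\eta=\{g<f_++\eta\}$.*

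*Proof.* Put

$$\gamma(s)=\eta s+B\max\{-1,\min(1,2s/\eta-1)\},\qquad c=\eta+2B/\eta .$$

The slope of $\gamma$ lies in $[\eta,c]$, and $(c-A)^{-1}$ has norm $1/c$ on $C(S)$. Hence $g\mapsto(c-A)^{-1}\{cg-\gamma(g-f_+)\}$ is a contraction. Its fixed point belongs to $\mathcal D$ and solves $Ag=\gamma(g-f_+)$.

Let $h$ be either $f$ or $0$, and let $x$ minimize $g-h$. The maximum principle gives $Ag(x)\ge Ah(x)\ge-B=\gamma(0)$. Since $\gamma$ is strictly increasing, $g(x)\ge f_+(x)\ge h(x)$. Thus $g\ge h$ everywhere, and $g\ge f_+$.

At a maximum point of $g$ we have $Ag\le0<\gamma(\eta)$, so $g<f_++\eta$ there. The remaining claims follow from the equation for $g$. □

Take this $g$, and suppose first that the space is reversible. On the convex set $\{(a,b):a\ge b_+\}$, consider the vector field

$$Z(a,b)=\big(a^2-b_+^2,\ b_+^2/4\big).$$

It is continuously differentiable, and the quadratic form of its Jacobian is

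$$2a\xi^2-2b_+\xi\zeta+\tfrac12b_+\zeta^2=2(a-b_+)\xi^2+2b_+(\xi-\zeta/2)^2\ge0 .$$

Hence $\{Z(v)-Z(v')\}\cdot(v-v')\ge0$ on this set. With $F=(g,f)$, symmetry of $P_t$ gives

$$\int Z(F)\cdot(F-P_tF)\,dm=\frac12\iint\{Z(F(x))-Z(F(y))\}\cdot\{F(x)-F(y)\}\,P_t(x,dy)\,m(dx)\ge0 .$$

Dividing by $t$ and letting $t\to0$, we obtain

$$\int(g^2-f_+^2)Ag\,dm\le-\frac14\int f_+^2Af\,dm\le\frac B4\|f_+\|^2 .$$

Outside $E_\eta$ we have $Ag\ge B$. On $E_\eta$ we have $0\le g^2-f_+^2=O(\eta)$ and $Ag\ge-B$. The left side is therefore at least $B(\|g\|^2-\|f_+\|^2)-O(\eta)$, and

$$\|g\|^2\le\tfrac54\|f_+\|^2+O(\eta).$$

Without reversibility, Jensen's inequality and invariance give $\int(P_tg)^3dm\le\int g^3dm$, whence $\int g^2Ag\,dm\le0$. Lemma 1 gives $g^2Ag\ge Bg^2-2B(f_++\eta)^2$ pointwise. So $\|g\|^2\le2\|f_+\|^2+O(\eta)$. In both cases the theorem follows on taking the parameter in Lemma 1 small enough.

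### A.2. *Proof of Theorem 2*

Let $\mathcal N$ be a seminorm on $C(S)$ that is monotone, meaning that $|h|\le|\tilde h|$ implies $\mathcal N(h)\le\mathcal N(\tilde h)$. Put $\mathcal N^*(\nu)=\sup\{\int h\,d\nu:\mathcal N(h)\le1\}$. The next lemma is a one-sided form of the duality used in optimal recovery (Donoho, 1994).

**Lemma 2.** *(i) Let $q:[0,\infty)^2\to[0,\infty)$ be convex, positively homogeneous and nondecreasing in each variable. Suppose that*

$$f(p)\le q\{\|(Af)_-\|_\infty,\mathcal N(f_+)\}\qquad\forall f\in\mathcal D.$$

*Then some probability measure $\nu$ satisfies $sT(\nu)+t\mathcal N^*(\nu)\le q(s,t)$ for all $s,t\ge0$.*

*(ii) We have*

$$\inf_\nu\{B^2T(\nu)^2+\mathcal N^*(\nu)^2\}=\sup\Big\{\frac{f_+(p)^2}{1+\mathcal N(f_+)^2}:f\in\mathcal D,\ Af\ge-B\Big\},\tag{A.1}$$

*and the infimum is attained when finite.*

*Proof.* (i) The map $(\phi,h)\mapsto q\{\|\phi_-\|_\infty,\mathcal N(h_+)\}$ is sublinear on $C(S)^2$. On the graph of $A$ it dominates the linear functional $(Af,f)\mapsto f(p)$. By the Hahn–Banach theorem, this functional has a dominated extension, which we write as $-U(\phi)+\nu(h)$.

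Testing with $(\phi,0)$ for $\phi\ge0$, and with $(0,h)$ for $h\le0$, shows that $U$ and $\nu$ are positive. They are therefore finite measures, and they satisfy (2). Taking $f=1$ gives $\nu(S)=1$. Testing with $(-s,th)$, where $\mathcal N(h)\le1$, gives the claim.

(ii) If $Af\ge-B$ and $\nu$ has finite cost, (2) gives $f(p)\le BT(\nu)+\mathcal N^*(\nu)\mathcal N(f_+)$. By the Cauchy–Schwarz inequality, the infimum is at least the supremum.

Conversely, suppose that the supremum $v$ is finite. For $f\in\mathcal D$, apply its definition to $Bf/s$, and let $s$ decrease to $\|(Af)_-\|_\infty$. This verifies the hypothesis of (i) with $q(s,t)=v^{1/2}(s^2/B^2+t^2)^{1/2}$. In the conclusion of (i), take $s=B^2T(\nu)$ and $t=\mathcal N^*(\nu)$. □

To prove the theorem, let $f\in\mathcal D$ and $s>\|(Af)_-\|_\infty$. Theorem 1, with $B=s$, gives $g$ such that

$$f(p)\le g(p)\le(s+\eta)\,b(\tilde K)+\|\tilde K\|(\kappa\|f_+\|^2+\eta)^{1/2}.$$

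Let $\eta\to0$ and $s\downarrow\|(Af)_-\|_\infty$. Apply Lemma 2(i) with $\mathcal N=\|\cdot\|$ and $q(s,t)=b(\tilde K)s+\kappa^{1/2}\|\tilde K\|t$. The resulting $\nu$ has $T(\nu)\le b(\tilde K)$ and $\mathcal N^*(\nu)\le\kappa^{1/2}\|\tilde K\|$. Finiteness of $\mathcal N^*(\nu)$ means that $\nu$ has a density $K\in L^2(m)$ with $\|K\|=\mathcal N^*(\nu)$.

### A.3. *Proof of Proposition 1*

Take two stars with $3N^2$ and $N^2$ edges, all of length $1/N$, and join their centres by a bridge of length one. Let $p$ be the first centre. Let $\tilde K$ spread mass $4/5$ uniformly on the first star and mass $1/5$ uniformly on the second, so that $N\|\tilde K\|^2=171/675$. A function in $\mathcal F_1$ varies by $O(1)$ on each star and has slope at most $N+1$ on the bridge. Hence $b(\tilde K)\le N/5+O(1)$.

Let $f\in H^2_{NK}(G)$ vanish at the second centre and have $f''=-1,0,3$ on the first star, the bridge and the second star, respectively. Then $f(p)=3N$, and $f$ varies by $O(1)$ on each star.

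Suppose that $T(K)\le b(\tilde K)$ and $\|K\|^2=O(1/N)$. The bridge then receives mass $o(1)$. By (4), $\int Kf\ge3N-T(K)$, so the first star receives mass $w\ge14/15-o(1)$. It follows that

$$N\|K\|^2\ge w^2/3+(1-w)^2-o(1)\ge199/675-o(1).$$

For the second claim, take $Af=f'$ on a circle of length three, with $p=0$ and $\tilde K(x)=(1-|x|)_+$. Then $b(\tilde K)\le1/3$ and $\|\tilde K\|^2=2/3$. Let $h(x)=(1-x)1_{[0,1]}(x)$. Mollifying small left translates of $h$ gives $f_j\in\mathcal D$ with $f_j'\ge-1$, $f_j(0)\to1$ and $f_j\to h$ in $L^2$. If $T(K)\le1/3$, then (2) gives $\int Kh\ge2/3$. Since $\|h\|^2=1/3$, we get $\|K\|^2\ge4/3$.

### A.4. *Proof of Theorem 3*

The estimator $\int K\,dY$ has bias at most $BT(K)$ and variance $\varepsilon^2\|K\|^2$, so $\mathcal M\le\mathcal V$. With $\mathcal N=\|\cdot\|/\varepsilon$, the left side of (A.1) is $\mathcal V$, which gives existence. Uniqueness follows because $T$ is convex and $\|K\|^2$ is strictly convex.

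We use the following result of Donoho et al. (1990). From one $N(\theta,v)$ observation with $|\theta|\le1$, the minimax mean squared error for $\theta$ is at least $\frac45v/(1+v)$. For $g\in\mathcal F_B$, the submodel $\{\theta g:|\theta|\le1\}$ has a sufficient statistic of this form, with $v=\mathcal N(g)^{-2}$. Therefore

$$\mathcal M\ge\frac45\,\frac{g(p)^2}{1+\mathcal N(g)^2}.\tag{A.2}$$

This also holds when $\mathcal N(g)=0$, since the data then carry no information on $\theta$.

Given $f\in\mathcal D$ with $Af\ge-B$, insert in (A.2) the function from Theorem 1, multiplied by $B/(B+\eta)$. As $\eta\to0$,

$$\mathcal M\ge\frac45\,\frac{f_+(p)^2}{1+\kappa\mathcal N(f_+)^2}\ge\frac4{5\kappa}\,\frac{f_+(p)^2}{1+\mathcal N(f_+)^2}.$$

Taking the supremum over $f$ and using (A.1) completes the proof.

### A.5. *Proof of Theorem 4*

We first show that the constraint $K\ge0$ may be dropped. Call $(K,v)$ admissible if $K\in L^2(G)$ is possibly signed, $v\ge0$ is continuous, and $\int Kf-f(p)=\int vf''$ for all $f\in H^2_{NK}(G)$.

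Let $f\in\mathcal D$ with $f''\ge-B$. If $\chi$ is smooth and convex with $0\le\chi'\le1$, then $\chi(f)\in H^2_{NK}(G)$ and $\{\chi(f)\}''\ge-B$. Letting $\chi(s)\to s_+$ uniformly gives $f_+(p)\le B\int v+\|K\|\|f_+\|$. By (A.1), every admissible pair satisfies $B^2(\int v)^2+\varepsilon^2\|K\|^2\ge\mathcal V$.

For $\phi\in H^2_{NK}(G)$, the pair $(K_*+s\phi'',u+s\phi)$ is admissible whenever $u+s\phi\ge0$. Put $c=B^2T(K_*)/\varepsilon^2$, which is positive because $u\not\equiv0$ by (3). Differentiating the cost at $s=0$ shows that

$$\phi\mapsto\int K_*\phi''+c\int\phi$$

is nonnegative for $\phi\ge0$, and zero for $\phi$ compactly supported in $\Omega$. The space $H^2_{NK}(G)$ contains the constants and is dense in $C(G)$. This functional is therefore a measure $\zeta\ge0$ of mass $cL$, with $\zeta(\Omega)=0$.

Let $k\in H^1(G)$ solve $\int k'\phi'=c\int\phi-\int\phi\,d\zeta$ for all $\phi\in H^1(G)$. By (1), $K_*-k$ is orthogonal to $\phi''$ for every $\phi\in H^2_{NK}(G)$, and so is constant. Hence $K_*$ is continuous, and within $\Omega$ it satisfies $K_*''=-c$ and the Kirchhoff conditions. At a zero of $K_*$ in $\Omega$, all outward derivatives would be nonnegative with sum zero. Strict concavity would then make $K_*$ negative nearby, so $K_*>0$ on $\Omega$.

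Away from $p$ and the vertices, $u''=K_*$. Thus $K_*=0$ almost everywhere on $\{u=0\}$. Finally, suppose that a component $\Omega'$ of $\Omega$ does not contain $p$. Taking $\phi=u1_{\Omega'}$ in (3) gives $\|\phi'\|^2=-\int\phi K_*\le0$. Since $\phi(p)=0$, this forces $\phi=0$, a contradiction.

## B. Proofs of Section 3

### B.1. *Proof of Theorem 5*

Take $\mathcal N(h)=n^{1/2}\|h\|_n/\sigma$. Then $\mathcal N^*(\nu)$ is finite exactly when $\nu=\sum_iw_i\delta_{p_i}$, in which case $\mathcal N^*(\nu)^2=\sigma^2\sum_iw_i^2$. Thus the left side of (A.1) is $\mathcal V_n$, and (A.2) holds for $\mathcal M_n$.

Let $f\in\mathcal D$ satisfy $f''\ge-B$, and put $h=f_+$. By (1),

$$\|h'\|^2=-\int_Ghf''\le B\int_Gh\le(B/k_1)\|h\|_\pi .$$

Hence $a_n\|h'\|^2\le\sigma n^{-1/2}\|h\|_\pi\le\sigma^2/n+\|h\|_\pi^2$. The definition of $\delta_n$ now gives

$$1-2\delta_n\le\frac{\sigma^2/n+\|h\|_n^2}{\sigma^2/n+\|h\|_\pi^2}\le1+2\delta_n.\tag{B.1}$$

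Let $g$ be given by Theorem 1. Since $g\ge f_+$,

$$\|g\|_\pi^2\le\|f_+\|_\pi^2+k_2(\|g\|^2-\|f_+\|^2)\le\Big(1+\frac{k_2}{4k_1}\Big)\|f_+\|_\pi^2+k_2\eta .$$

The function $\bar g=Bg/(B+\eta)$ is nonnegative and lies in $\mathcal D\cap\mathcal F_B$, so (B.1) applies to it as well. Consequently,

$$1+\mathcal N(\bar g)^2\le\Big(1+\frac{k_2}{4k_1}\Big)\frac{1+2\delta_n}{1-2\delta_n}\{1+\mathcal N(f_+)^2\}+O(\eta).$$

Insert $\bar g$ in (A.2), let $\eta\to0$, and use (A.1).

### B.2. *Proof of Corollary 1*

We use Theorem 3.1 of Rudelson & Vershynin (2007). Let $X_1,\dots,X_n$ be independent copies of a finite-dimensional vector $X$ with $|X|\le\Lambda$ and $\|\mathbb EX\otimes X\|_{\rm op}\le1$. Then, for an absolute constant $C$,

$$\mathbb E\Big\|\frac1n\sum_iX_i\otimes X_i-\mathbb EX\otimes X\Big\|_{\rm op}\le C\Lambda\Big(\frac{\log n}n\Big)^{1/2}$$

whenever the right side is below one. Projection and monotone convergence extend this to separable Hilbert spaces.

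Give $H^1(G)$ the squared norm $\|h\|_\pi^2+a_n\|h'\|^2$, and let $X_i$ represent evaluation at $p_i$. The operator norm above is then $\delta_n$, and $\|\mathbb EX\otimes X\|_{\rm op}\le1$. Since $|h(x)|\le\|h\|_\pi+\rho^{1/2}\|h'\|$, we may take $\Lambda^2=1+\rho/a_n$. The hypothesis gives $\mathbb E\delta_n\to0$. As $\delta_n$ does not depend on $p$, Theorem 5 gives the result.

### B.3. *Proof of Proposition 2*

Write $s_j=z\sigma2^{-j/2}$ and $T_j=T(w^{(j)})$. Note that $z>1$ and that $T_j$ is nondecreasing. With probability at least $1-\alpha$, we have $|\sum_iw_i^{(j)}\epsilon_i|\le s_j$ for all $j$. We work on this event.

If $BT_0>s_0$, then $\tilde f\in I_0$ gives an error of at most $BT_0+3s_0\le4BT_0\le4\mathcal V_n^{1/2}$. Otherwise, let $j$ be the largest index with $BT_j\le s_j$. Then $f(p)\in I_0\cap\dots\cap I_j$, so the error is at most $4s_j$.

Let $w$ attain (6). If $\sum_iw_i^2>2^{-j-1}$, then $s_j\le z(2\mathcal V_n)^{1/2}$. If not, then $j<J$, because $\sum_iw_i^2\ge1/n>2^{-J-1}$. In that case $\mathcal V_n^{1/2}\ge BT_{j+1}>s_j/\sqrt2$. In both cases $4s_j\le6z\mathcal V_n^{1/2}$.

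## C. Proofs of Section 4

### C.1. *Proof of Theorem 6*

Define

$$\mathcal N(h)^2=\inf\Big\{n\int_Gh^2/f_0:\ f_0\in\mathcal P_B,\ \min f_0>0\Big\}.$$

The integrand is jointly convex in $(h,f_0)$. Hence $\mathcal N^2$ is convex and homogeneous of degree two, and $\mathcal N$ is a monotone seminorm. Let $v$ be the supremum in (A.1). We shall prove that

$$v^{1/2}\le36(\mathcal M_n^{\rm d})^{1/2}+3/(Ln^{1/2}).\tag{C.1}$$

Granting this, let $\nu$ attain (A.1). Since $\mathcal N(h)\le(nL)^{1/2}\|h\|$, it has a density $K\in L^2(G)$. For positive $f_0\in\mathcal P_B$, the inequality $\int Kh\le\mathcal N^*(\nu)(n\int h^2/f_0)^{1/2}$ extends to all $h\in L^2(G)$. Taking $h=Kf_0$ gives $n^{-1}\int K^2f_0\le\mathcal N^*(\nu)^2$. Mixing with the uniform density extends this to all of $\mathcal P_B$. The theorem then follows from (4) and (C.1).

To prove (C.1), let $f\in\mathcal D$ satisfy $f''\ge-B$, and set $h=f/\{1+\mathcal N(f_+)^2\}^{1/2}$. We must bound $h_+(p)$. We have $h''\ge-B$ and $\mathcal N(h_+)<1$, so some positive $f_0\in\mathcal P_B$ satisfies $\int h_+^2/f_0<1/n$.

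Apply Lemma 1 to $h$, and put $s=f_0+g$ and $\theta=g/s\in[0,1]$. The function $\Phi(a,s)=a^3/s$ has positive semidefinite Hessian for $a\ge0$ and $s>0$. By (1),

$$0\ge\int_G\nabla\Phi(g,s)\cdot(g'',s'')=\int_G\frac{g^2}s\{(3-\theta)g''-\theta f_0''\}.$$

The expression in braces is at least $B$ outside $E_\eta$, and at least $-3B$ on $E_\eta$. Hence, for small $\eta$,

$$\int_G\frac{g^2}{f_0+g}\le4\int_{E_\eta}\frac{g^2}{f_0+g}\le4\int_G\frac{(h_++\eta)^2}{f_0}\le\frac4n.\tag{C.2}$$

Multiply $g$ by a factor $1-O(\eta)$ so that $g\in\mathcal F_B$. This preserves the bound $4/n$ in (C.2). Let $\beta=\int_Gg$. The Cauchy–Schwarz inequality gives $\beta^2\le4(1+\beta)/n$. For $n\ge8$ it follows that $\beta\le1$ and $\beta^2\le8/n$. The functions

$$f_1=\tfrac12(f_0+1/L),\qquad f_2=f_1+\tfrac12(g-\beta/L)$$

therefore belong to $\mathcal P_B$, and $f_1+f_2\ge\frac12\max(f_0+g,1/L)$. Thus

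$$\int_G(f_1^{1/2}-f_2^{1/2})^2\le\frac14\int_G\frac{g^2+\beta^2/L^2}{f_1+f_2}\le\frac2n+\frac{\beta^2}2\le\frac6n .$$

Let $f_3=(2f_1+f_2)/3$. By convexity, $\int(f_1^{1/2}-f_3^{1/2})^2\le2/n$. The densities $Q_1,Q_3$ of the corresponding samples thus satisfy $\int(Q_1Q_3)^{1/2}\ge(1-1/n)^n\ge1/3$.

Write $\Delta=f_3(p)-f_1(p)=\{g(p)-\beta/L\}/6$. The Bayes risk under the uniform prior on $\{f_1,f_3\}$ gives

$$\mathcal M_n^{\rm d}\ge\frac{\Delta^2}2\int\frac{Q_1Q_3}{Q_1+Q_3}\ge\frac{\Delta^2}4\Big\{\int(Q_1Q_3)^{1/2}\Big\}^2\ge\frac{\Delta^2}{36}.$$

Hence $g(p)\le36(\mathcal M_n^{\rm d})^{1/2}+\beta/L$. Since $g(p)\ge h_+(p)-O(\eta)$ and $\beta\le3n^{-1/2}$, letting $\eta\to0$ proves (C.1).

## D. Proofs of Section 6

### D.1. *Proof of Theorem 7*

We apply the level set argument of Talenti (1976), used on graphs by Friedlander (2005), to the right side of (A.1). Let $f\in\mathcal D$ satisfy $f''\ge-B$. For $\min f<t<f(p)$, let $s(t)$ be the length of the component of $\{f>t\}$ that contains $p$. The function $s$ is strictly decreasing.

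By Sard's theorem, for almost every $t$ this component has finitely many boundary points $x_1,\dots,x_d$, none a vertex, with $f'(x_j)\ne0$. Integrating $f''$ over the component gives $\sum_j|f'(x_j)|\le Bs(t)$. Therefore

$$-s'(t)\ge\sum_j|f'(x_j)|^{-1}\ge\frac{d^2}{Bs(t)}\ge\frac{I\{s(t)\}^2}{Bs(t)} .$$

The decreasing function $\tau\{s(t)\}$ thus has derivative at most $-1/B$ almost everywhere, and so $B\tau\{s(t)\}\ge f(p)-t$. It follows that the decreasing rearrangement of $f$ satisfies $f^*(r)\ge f(p)-B\tau(r)$ on $(0,L)$. Integrating against $k$,

$$f(p)\le B\int_0^L\tau k+\Big(\int_0^Lk^2\Big)^{1/2}\|f_+\|.$$

The Cauchy–Schwarz inequality and (A.1) give the result.

### D.2. *Proof of Proposition 3*

Let $\ell\ge5$ be odd, and put $N=\lceil\ell^4/\psi(\pi^2\ell^2/4)^2\rceil$. Take a star with $N$ edges of length $\ell$ and one edge of length one, whose tip is $p$. Set $B=1$ and $\varepsilon^2=N$. Write $x$ for the distance from $p$ on the short edge, and $y$ for the distance from the centre on a long edge.

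Let $K$ be uniform on the $N$ segments $\{y\le1\}$. Its potential is $(1-y)_+^2/(2N)$ on the long edges and $1-x+1/(2N)$ on the short edge. Thus $T(K)<1$ and $\varepsilon^2\|K\|^2=1$, so $\mathcal V\le2$.

Suppose that $t\le\ell^2$. The function equal to $\cos(\pi x/2)$ on the short edge and to $-N^{-1}\sin(\pi y/2)$ on the long edges is an eigenfunction with eigenvalue $\pi^2/4$. It equals one at $p$ and has norm at most one. The variance of $\int K_t\,dY$ is therefore at least $N\psi(\pi^2\ell^2/4)^2\ge\ell^4$.

Suppose instead that $t>\ell^2$. The equation $\tan\omega+N\tan(\omega\ell)=0$ has a root with $\omega\ell\in(3\pi/4,\pi)$. Let $\phi$ equal $\cos(\omega x)/\cos\omega$ on the short edge and $\cos\{\omega(\ell-y)\}/\cos(\omega\ell)$ on the long edges. This is an eigenfunction with eigenvalue $\omega^2$, and it satisfies $|\phi|\le\sqrt2$ and $\phi(p)\ge1$. Hence $f=\phi/(\sqrt2\omega^2)$ belongs to $\mathcal F_1$. Since $t\omega^2>5$, the absolute bias at $f$ is

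$$\{1-\psi(t\omega^2)\}f(p)\ge\ell^2/(2\sqrt2\pi^2).$$

For every $t$, the maximal risk is thus at least $\ell^4/(8\pi^4)$. Finally, $\ell^4\asymp N^{1/3}$ for the penalized estimator, and $\ell^4\asymp(\log N)^2$ for the heat kernel estimator.
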